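# The price of choosing imputation constants from the data in covariate-adaptive randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing baseline covariates in randomized trials are often replaced by one constant per covariate before regression adjustment. Fu, Ma and Liu (2025) justified this practice under covariate-adaptive randomization for data-dependent constants that converge in probability. We study what is lost without that requirement. Our results concern the large-sample limit with $p$ incomplete covariates and $K$ strata held fixed, under a nonsingularity condition. The usual test keeps its level for every choice of constants if and only if the incomplete covariates and their missing indicators give no efficiency gain. For stratum-common regression, the worst-case rejection probability at critical value $t$ is at least $P\{Z_0^2+\sum_{j=1}^p\max(Z_{j1}^2,Z_{j2}^2)>t^2\}$, where the $Z$'s are independent standard normal variables. This bound is exact for $p=1$, when a nominal 5% test has worst-case size 22.3%. For every $p$, it is asymptotically exact as $t\to\infty$. For large $p$, it shows that Scheffé's critical value cannot be lowered by 10%. For stratum-specific regression, the smallest universally valid critical value is $\{1+o(1)\}\sqrt{2p\log K}$ as $K\to\infty$, uniformly in $p$.

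## 1 Introduction

Stratified blocks (Zelen, 1974) and minimization (Pocock and Simon, 1975) balance a few prognostic factors at the design stage of a trial. Other baseline covariates are usually handled by regression at the analysis stage. The resulting inference does not need a correct regression model (Lin, 2013; Bugni et al., 2018; Ma et al., 2022).

When covariates are incomplete, two simple remedies are common (White and Thompson, 2005). Single imputation (IMP) replaces the missing values of the $j$th covariate by a constant $\hat c_j$. The missing indicator method (MIM) also includes the missing indicators as regressors. Zhao and Ding (2024) analyzed both methods in a finite population. Song et al. (2024) studied how to optimize the constants for efficiency. Fu et al. (2025) treated covariate-adaptive randomization, with Fisher's regression, Lin's regression and the tyranny-of-the-minority (ToM) regression (Lu and Liu, 2022), each in a stratum-common and a stratum-specific form.

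In the theory of Fu et al., MIM is invariant to $\hat c$, whereas the results for IMP require $\hat c$ to converge in probability to a fixed vector. Song et al. impose the same requirement. Mean imputation satisfies it. An analyst who tries several constants and reports one of the fits need not. Since IMP is recommended by Fu et al. for smaller trials, it is natural to ask how far its guarantee extends.

This is a problem of post-selection inference over a continuum of regressions. The theory of Berk et al. (2013) and Bachoc et al. (2018) concerns finite lists of submodels. The method of Scheffé (1953) applies, but nothing in it indicates how conservative it is. The volume-of-tubes method (Hotelling, 1939; Weyl, 1939; Adler and Taylor, 2007) approximates the error rate for a given distribution. The closest uniform bounds that we know are those of Lotz (2015) for tubes around algebraic varieties. Their constants are exponential in the codimension, which here can be of order $Kp$. We know of no earlier worst-case analysis of imputation constants.

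We obtain three results. First, the convergence requirement can be dropped only when imputation is useless. Second, for stratum-common regression we construct distributions that attain, in the limit, the exact worst case for one incomplete covariate and the exact leading tail constant for any number of them. For large $p$, choosing $p$ constants can do more damage than choosing any subset of the $2p$ regressors that MIM forms from the incomplete covariates. Third, for stratum-specific regression we find the required critical value to first order as $K\to\infty$. It is $\sqrt{2p\log K}$, compared with Scheffé's $\sqrt{2pK}$. The lower bounds use bounded variables and no treatment effect for any unit.

Section 2 gives the setting, and Section 3 describes data-dependent imputation. Section 4 states the main results, Section 5 illustrates their magnitude, and Section 6 discusses what remains open. The Supplementary Material contains the proofs.

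## 2 Framework and notation

Unit $i=1,\ldots,n$ has a stratum $B_i\in\{1,\ldots,K\}$, a treatment indicator $A_i$, potential outcomes $Y_i(1)$ and $Y_i(0)$, and an observed outcome $Y_i=Y_i(A_i)$. It has a fully observed covariate vector $V_i$, possibly empty, and $p\ge1$ incomplete covariates $X_i$. Let $M_{ij}=1$ if $X_{ij}$ is missing and $M_{ij}=0$ otherwise, and put $X^\circ_{ij}=(1-M_{ij})X_{ij}$. The target is $\tau=E\{Y_i(1)-Y_i(0)\}$.

The target allocation proportions are $\pi_1\in(0,1)$ and $\pi_0=1-\pi_1$. The symbol $\pi$ without a subscript is the usual constant. Let $p_{[k]}=P(B_i=k)>0$. Stratum $k$ contains $n_{[k]}$ units, of which $n_{[k]a}$ are in arm $a$. Write $p_{n[k]}=n_{[k]}/n$ and $\pi_{n[k]}=n_{[k]1}/n_{[k]}$. We use the sampling and design conditions of Fu et al. (2025).

**Assumption 1.** The vectors $W_i=(Y_i(1),Y_i(0),V_i,X_i,M_i,B_i)$ are i.i.d. with finite second moments. Treatment does not affect $M_i$.

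**Assumption 2.** Given $(B_i)_{i\le n}$, the assignments $(A_i)_{i\le n}$ are independent of $(W_i)_{i\le n}$.

**Assumption 3.** For each $k$, $n_{[k]1}-\pi_1n_{[k]}=O_p(\sqrt n)$.

**Notation.** For a variable $r_i$, let $\tilde r_i=r_i-E(r_i\mid B_i)$. Its sample mean is $\bar r_a$ in arm $a$, and $\bar r_{[k]a}$ in arm $a$ of stratum $k$.

For stratum-common regression, set $L=1$ and let $U_i$ stack $V_i$, $X_i^\circ$ and $M_i$. For stratum-specific regression, set $L=K$ and let $U_i$ stack the products of these vectors with the $K$ stratum indicators. Define
$$
v(\gamma)=\sum_{a=0}^1\pi_a^{-1}\operatorname{var}\{\tilde Y_i(a)-\gamma^\top\tilde U_i\}+\operatorname{var}\big[E\{Y_i(1)-Y_i(0)\mid B_i\}\big].
$$
The asymptotic variance under MIM is $\sigma^2_{\rm mim}=\min_\gamma v(\gamma)$. Restricting $\gamma$ to the entries built from $V_i$ gives $\sigma^2_{\rm ccov}$, the variance when the incomplete covariates are discarded.

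**Assumption 4.** The matrix $\operatorname{cov}(\tilde U_i)$ is positive definite, and $\sigma^2_{\rm mim}>0$.

Equivalently, the symmetric matrix $\Omega$ defined by $v(\gamma)=(1,-\gamma^\top)\Omega(1,-\gamma^\top)^\top$ is positive definite.

## 3 Missingness processing

For $c\in\mathbb R^p$, IMP adjusts for the vector $U_i(c)$ consisting of $V_i$ and $X^\circ_{ij}+c_jM_{ij}$, $j=1,\ldots,p$. We consider the three regressions of Fu et al. (2025).

- Fisher's regression, used only when $\pi_1=1/2$, fits $Y_i$ on $A_i$, the stratum indicators and $U_i(c)$ by ordinary least squares (OLS).
- Lin's regression fits $Y_i$ on the stratum indicators and $U_i(c)$ separately in each arm, giving slopes $\hat\beta(1)$ and $\hat\beta(0)$.
- ToM regression fits $Y_i$ on the $2K$ stratum-by-arm indicators and $U_i(c)$, with weight $\pi_a^{-2}$ in arm $a$.

The stratum-specific versions fit these regressions within each stratum. All six estimators have the form
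$$
\hat\tau(c)=\sum_{k=1}^K\omega_{[k]}\Big[\bar Y_{[k]1}-\bar Y_{[k]0}-\{\bar U_{[k]1}(c)-\bar U_{[k]0}(c)\}^\top\hat\beta_{[k]}(c)\Big].\tag{1}
$$
Here $\hat\beta_{[k]}(c)$ is the fitted slope for stratum $k$; for Lin's regression it is $(1-\pi_{n[k]})\hat\beta(1)+\pi_{n[k]}\hat\beta(0)$. The weights are $\omega_{[k]}=p_{n[k]}$, except for stratum-common Fisher's regression, where they are proportional to $p_{n[k]}\pi_{n[k]}(1-\pi_{n[k]})$ and sum to one.

Let $r_i=Y_i-U_i(c)^\top\hat\beta_{[B_i]}(c)$, and let $s^2_{[k]a}$ be its empirical variance in arm $a$ of stratum $k$. The plug-in variance estimator and the test statistic are
$$
\hat\sigma^2(c)=\sum_{k=1}^Kp_{n[k]}\Big[\frac{s^2_{[k]1}}{\pi_1}+\frac{s^2_{[k]0}}{\pi_0}+(\bar r_{[k]1}-\bar r_{[k]0}-\bar r_1+\bar r_0)^2\Big],\qquad T_n(c)=\frac{\sqrt n\{\hat\tau(c)-\tau\}}{\hat\sigma(c)}.
$$
We set $T_n(c)=0$ when it is undefined. The results are unchanged if Lin's slopes are combined with $\pi_1$ in place of $\pi_{n[k]}$ in $r_i$, or if the OLS variance is used for stratum-common Fisher's regression.

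**Remark 1.** For stratum-specific Fisher's regression, Fu et al. average the within-stratum OLS variances. Adding a constant to the treated outcomes of one stratum leaves that average unchanged but can change the last term of $v$. The average is therefore not consistent in general, and we use the plug-in estimator instead.

An *imputation rule* is any sequence $\hat c_n\in\mathbb R^p$ of measurable functions of the observed data. Fix the dimensions, the stratum probabilities, one of the six regressions and a design satisfying Assumptions 2 and 3. The worst-case size at critical value $t>0$ and the smallest valid critical value at level $\alpha\in(0,1)$ are
$$
\mathcal S(t)=\sup_P\ \sup_{(\hat c_n)}\ \limsup_{n\to\infty}P\{|T_n(\hat c_n)|>t\},\qquad t_\alpha=\inf\{t:\mathcal S(t)\le\alpha\}.
$$
The first supremum is over distributions satisfying Assumptions 1 and 4. Limits in $t$, $p$ or $K$ are always taken after the limit in $n$.

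## 4 Regression adjustment

### 4.1 The limit under arbitrary imputation rules

Choose Euclidean vectors with Gram matrix $\Omega$, one for the outcome and one for each entry of $U_i$. Project them onto the orthogonal complement of the vectors belonging to $V_i$. The vectors belonging to the outcome, to $X^\circ_{ij}$ and to $M_{ij}$ become a basis
$$
y,\quad \xi_{kj},\quad\mu_{kj}\qquad(k\le L,\ j\le p)\tag{2}
$$
of a space that we identify with $\mathbb R^N$, where $N=2Lp+1$.

Write $c_j=\tan\theta_j$, and let $\theta$ range over the torus $\mathbb T=(\mathbb R/\pi\mathbb Z)^p$. Let $x(\theta)$ be the residual of $y$ after projection onto
$$
E_\theta=\operatorname{span}\{\cos\theta_j\,\xi_{kj}+\sin\theta_j\,\mu_{kj}:k\le L,\ j\le p\}.
$$
With $Z$ standard normal in $\mathbb R^N$, put
$$
u(\theta)=\frac{x(\theta)}{\|x(\theta)\|},\qquad G^*=\max_{\theta\in\mathbb T}|\langle u(\theta),Z\rangle|.
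$$

**Proposition 1.** *Under Assumptions 1–4, for each of the six regressions and every $t>0$,*
$$
\sup_{(\hat c_n)}\limsup_{n\to\infty}P\{|T_n(\hat c_n)|>t\}=P(G^*>t).
$$
*This equals the nominal value $P(\chi_1^2>t^2)$ if $\sigma^2_{\rm mim}=\sigma^2_{\rm ccov}$, and is strictly larger otherwise.*

Thus some restriction on $\hat c_n$ is needed at every distribution for which IMP could improve on discarding the incomplete covariates. The limit depends neither on the design nor on which of Fisher's, Lin's and ToM regression is used.

### 4.2 Stratum-common regression

For independent standard normal variables $Z_0$ and $Z_{jk}$, define
$$
\Lambda_{p,m}=Z_0^2+\sum_{j=1}^p\max_{k\le m}Z_{jk}^2.
$$

**Theorem 1.** *For each stratum-common regression, with the worst case taken under Assumptions 1–4, the following hold.*

*(i) For all $p$ and $t>0$,*
$$
P(\Lambda_{p,2}>t^2)\le\mathcal S(t)\le P(\chi^2_{2p+1}>t^2).
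$$
*The lower bound holds even with bounded covariates and binary outcomes satisfying $Y_i(1)=Y_i(0)$.*

*(ii) If $p=1$, then $\mathcal S(t)=P(\Lambda_{1,2}>t^2)$ for every $t>0$.*

*(iii) For every fixed $p$, as $t\to\infty$,*
$$
\mathcal S(t)\sim P(\Lambda_{p,2}>t^2)\sim2^p\,P(\chi^2_{p+1}>t^2).
$$

*(iv) For fixed $\alpha$, as $p\to\infty$,*
$$
\{1+2/\pi-o(1)\}\,p\le t_\alpha^2\le\{2+o(1)\}\,p.
$$

A parameter count would suggest the law $\chi^2_{p+1}$, with one degree of freedom for the estimator and one for each constant. Theorem 1(iii) shows that this understates the far tail by exactly the factor $2^p$. Each constant can act as a free regression coefficient together with a binary choice of regressor.

In our construction, each covariate after the first is nearly equal to the missing indicator of the previous one. The directions $u(\theta)$ then approach the unit spheres of $2^p$ coordinate subspaces. Bézout's theorem shows that no distribution can produce a larger volume of directions.

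**Remark 2.** Suppose instead that the analyst may adjust for any subset of the $2p$ variables $X^\circ_{ij}$ and $M_{ij}$. This gives at most $4^p$ unit vectors in $\mathbb R^{2p+1}$. For each of them, $P(\langle u,Z\rangle^2>s\|Z\|^2)\le(1-s)^p$. The union bound, used as in Berk et al. (2013), then gives a squared critical value of at most $\{3/2+o(1)\}p$ for every distribution. Since $1+2/\pi>3/2$, choosing constants has the larger worst case for large $p$. Moreover, $\{(1+2/\pi)/2\}^{1/2}>0.9$, so Scheffé's critical value cannot then be lowered by 10%.

### 4.3 Stratum-specific regression

The analyst still chooses only $p$ constants, but each now enters $K$ regressions.

**Theorem 2.** *For each stratum-specific regression, with the worst case taken under Assumptions 1–4, the following hold.*

*(i) For all $p$, $K$, $t>0$ and $0<\rho\le1/2$,*
$$
P(\Lambda_{p,K}>t^2)\le\mathcal S(t)\le2\Big\{\frac{24(K+1)}{\sqrt\rho}\Big\}^p\exp\Big\{-\frac{t^2}{2(1+\rho)}\Big\}.
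$$
*The lower bound holds even with bounded variables satisfying $Y_i(1)=Y_i(0)$.*

*(ii) For fixed $p$ and $K$, all limit points of $\mathcal S(t)/P(\chi^2_{p+1}>t^2)$ as $t\to\infty$ lie in $[K^p,(2K)^p]$.*

*(iii) For fixed $\alpha$, $t_\alpha^2/(2p\log K)\to1$ as $K\to\infty$, uniformly in $p\ge1$.*

By part (i), the worst-case size at any fixed critical value tends to one as $K$ grows, even with a single incomplete covariate. By part (iii), the correction needed is nevertheless much smaller than Scheffé's.

**Remark 3.** Hiding the treatment labels does not remove these lower bounds. In either construction, replace $Y_i(1)$ by $Y_i(0)+\eta\zeta_i$, where $\zeta_i$ is an independent random sign. Then $\tau$ remains zero and $\Omega$ changes by $O(\eta^2)$. Since $Y_i(0)$ takes finitely many values, $Y_i$ determines $A_i$ for small $\eta>0$. By the continuity in Lemma 1 below, the bounds persist for rules that are not given the labels. Posch and Proschan (2012) discuss related limits of blinded adaptation.

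## 5 Numerical study

### 5.1 Worst-case sizes

Put $w=(1+2\lambda)^{-1/2}$ for $\lambda>0$. Polar coordinates give
$$
E\exp\{-\lambda\max(Z_{11}^2,Z_{12}^2)\}=(4/\pi)\,w\arctan w.
$$
Write $(w^{-1}\arctan w)^p=\sum_{l\ge0}d_lw^{2l}$. Since $w^m$ is the Laplace transform of $\chi^2_m$,
$$
P(\Lambda_{p,2}\le s)=(4/\pi)^p\sum_{l\ge0}d_l\,P(\chi^2_{2p+1+2l}\le s).
$$
Table 1 evaluates Theorem 1 using this series; it involves no simulation. For $p=1$, the smallest valid 5% critical value is 2.64 to two decimals.

**Table 1.** Worst-case size of the nominal 5% test with stratum-common regression.

| Incomplete covariates $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound | 0.223 | 0.474 | 0.706 | 0.862 |
| Upper bound | 0.223 | 0.572 | 0.798 | 0.922 |

### 5.2 Covariates missing completely at random

The distributions behind Table 1 are nearly singular, and the constants used can be extreme. The next example has neither feature, and its rule never uses the outcomes.

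Let the $X_{ij}$ and $\epsilon_i$ be standard normal and the $M_{ij}$ be Bernoulli$(q)$, all mutually independent and independent of $B_i$. Let $V_i$ be empty, let $q,R\in(0,1)$, and set
$$
Y_i(1)=Y_i(0)=Rp^{-1/2}\sum_{j=1}^pX_{ij}+(1-R^2)^{1/2}\epsilon_i.
$$
Take $\hat c_j=-1$ if the stratified missing rate of covariate $j$, with weights $p_{n[k]}$, is higher in the treated arm. Take $\hat c_j=1$ otherwise.

**Proposition 2.** *In this example, under Assumptions 2 and 3, each stratum-common regression satisfies*
$$
T_n(\hat c)\xrightarrow{d}\sqrt{1-\kappa}\,Z_0+\sqrt{\kappa/p}\sum_{j=1}^p|Z_{j1}|,\qquad\kappa=\frac{R^2q(1-q)}{(1+q)\{1+q-R^2(1-q)\}}.
$$

The limit has mean $(2\kappa p/\pi)^{1/2}$ and variance at most one, so the limiting rejection probability tends to one as $p$ grows. With $R^2=1/2$ and $q=1/5$, the shift is 0.46 standard errors for four covariates and 0.73 for ten.

## 6 Discussions

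These results leave prespecified constants and mean imputation valid. They show that the guarantee for IMP cannot be extended to arbitrary data-dependent constants, and they measure the cost of doing so. They also give the invariance of MIM a role beyond efficiency. If the imputation rule is not fixed in advance, we suggest using MIM, or else a critical value from the upper bounds above.

Several questions remain. For $p\ge2$, we do not know whether the lower bound in Theorem 1(i) is exact at each finite $t$. If it is, then $t_\alpha^2/p\to1+2/\pi$. The tail constant in Theorem 2(ii) is determined only within a factor $2^p$. Finally, we have not treated $p$ or $K$ growing with $n$, or imputed values that vary between units.

# Supplementary material

## A Proofs

Let $\phi$ be the standard normal density and $|S^p|$ the volume of the unit $p$-sphere. We use three classical results.

**Multihomogeneous Bézout bound** (Morgan and Sommese, 1987). Consider $p+m$ polynomial equations on $(\mathbb{CP}^1)^p\times\mathbb{CP}^m$. Suppose equation $i$ has degree $d_{ij}$ in the $j$th factor and degree $e_i$ in the last. The number of isolated solutions is at most the coefficient of $g_1\cdots g_ph^m$ in $\prod_i(\sum_jd_{ij}g_j+e_ih)$.

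**Crofton's formula** (Santaló, 1976). Let $\mathcal M$ be a smooth $p$-dimensional submanifold of the unit sphere in $\mathbb R^N$, and let $H$ be a $p\times N$ matrix of independent standard normal entries. Almost surely, $\ker H$ meets $\mathcal M$ transversally. The expected number of intersection points is $2\operatorname{vol}(\mathcal M)/|S^p|$.

**Hypercontractivity and Mehler's formula** (Janson, 1997). Under the standard normal law, a polynomial $q$ of degree at most $p$ satisfies $\|q\|_4\le3^{p/2}\|q\|_2$. Hölder's inequality then gives $\|q\|_2\le3^p\|q\|_1$. The orthonormal Hermite polynomials $h_i$ satisfy, for $0<\rho<1$,
$$
\sum_{i\ge0}\rho^ih_i(s)^2=(1-\rho^2)^{-1/2}\exp\{\rho s^2/(1+\rho)\}.
$$

### A.1 Useful lemmas

Throughout this subsection, (2) is an arbitrary basis of $\mathbb R^N$.

**Lemma 1.** *(a) The variable $G^*$ has a continuous distribution. The probability $P(G^*>t)$ is a continuous, scale-invariant function of the Gram matrix of the basis.*

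*(b) For fixed $p$ and $m$, $P(\Lambda_{p,m}>s)\sim m^pP(\chi^2_{p+1}>s)$ as $s\to\infty$.*

*Proof.* (a) The variable $G^*$ is $\|Z\|$ times an independent, almost surely positive function of $Z/\|Z\|$, so it has no atoms. By rotational invariance, we may take the basis to be the columns of the square root of its Gram matrix. Then $u$ is jointly continuous in that matrix and $\theta$, and is unchanged when the matrix is rescaled. Compactness of $\mathbb T$ gives the claim.

(b) The variable $\Lambda_{p,m}$ is the maximum of $m^p$ sums of $p+1$ squares, taken over distinct index sets. Consider two of these sums, and condition on the first exceeding $s$. The first is then $s+O_p(1)$. The squares shared with the second make up an independent beta-distributed fraction of it, which is almost surely less than one. The other squares of the second sum are $O_p(1)$. Hence the conditional probability that the second sum exceeds $s$ tends to zero. The Bonferroni inequalities finish the proof. ∎

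**Lemma 2.** *(a) Let $J(\theta)=\{\det(Du^\top Du)\}^{1/2}$. Then $\int_{\mathbb T}J\le(2L)^p|S^p|/2$.*

*(b) For every $z\in\mathbb R^N$, the function $\theta\mapsto\langle u(\theta),z\rangle$ has at most $(8L)^p$ nondegenerate critical points with nonzero value.*

*Proof.* Let $y^*,\xi^*_{kj},\mu^*_{kj}$ be the dual basis. A vector $w$ is a multiple of $x(\theta)$ exactly when $w\perp E_\theta$ and $w\in\mathbb Ry+E_\theta$. These conditions say that, for all $k$ and $j$,
$$
\langle\cos\theta_j\,\xi_{kj}+\sin\theta_j\,\mu_{kj},w\rangle=0,\qquad\langle\cos\theta_j\,\mu^*_{kj}-\sin\theta_j\,\xi^*_{kj},w\rangle=0.
$$
Write them as
$$
(\cos\theta_j\,C_j+\sin\theta_j\,C_j')w=0,\qquad j=1,\ldots,p,\tag{3}
$$
where $C_j$ and $C'_j$ are $2L\times N$ matrices. For real $\theta$, the stacked $(N-1)\times N$ matrix has full row rank. It therefore has full row rank for nearby complex $\theta$, and its kernel varies holomorphically there.

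(a) Fix a $p\times N$ matrix $H$. View (3) together with $Hw=0$ as a system in $([\cos\theta_j:\sin\theta_j])_{j\le p}$ and $[w]\in\mathbb{CP}^{N-1}$. By the preceding paragraph and the inverse function theorem, each nondegenerate zero of $Hu$ gives an isolated complex solution. The Bézout polynomial is $h^p\prod_j(g_j+h)^{2L}$, so there are at most $(2L)^p$ such zeros.

Up to a null set, the open set $\{J>0\}$ is a countable disjoint union of open pieces on which $u$ is an embedding. Applying Crofton's formula to each piece and summing gives $2\int J/|S^p|\le(2L)^p$.

(b) Take any finite set of such critical points. After shifting the origin of each $\theta_j$, which preserves the form of (3), we may assume that they all lie in the chart $c_j=\tan\theta_j$. Let $C(c)$ stack the blocks $C_j+c_jC'_j$. Then
$$
F(c):=\langle u,z\rangle^2=\min_\lambda\|z-C(c)^\top\lambda\|^2.
$$
Let $\lambda=(\lambda_1,\ldots,\lambda_p)$ be the minimizer and put $w=z-C(c)^\top\lambda$. We have $\partial F/\partial c_j=-2\lambda_j^\top C'_jw$. Each critical point therefore gives a solution $(c,w,\lambda,\lambda')$ of
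$$
z=w+\sum_j(C_j^\top\lambda_j+C_j'^\top\lambda_j'),\qquad(C_j+c_jC_j')w=0,\qquad\lambda_j'=c_j\lambda_j,\qquad\lambda_j^\top C_j'w=0,
$$
where $j=1,\ldots,p$.

Near a real $c$, the matrix $C(c)C(c)^\top$ is invertible, so the first three groups of equations determine $(w,\lambda,\lambda')$ holomorphically. The last group then says that $\nabla F=0$. A nondegenerate critical point of $\langle u,z\rangle$ with nonzero value is nondegenerate for $F$. The corresponding complex solution is thus isolated.

Treat $(w,\lambda,\lambda')$ as one group of $N+4Lp$ variables. The Bézout polynomial is $h^N(2h)^p\prod_j(g_j+h)^{4L}$, and the relevant coefficient is $(8L)^p$. ∎

The next lemma combines a tube calculation with Crofton's formula and Bézout's bound, as in Lotz (2015). The counts in Lemma 2 make the result polynomial in $L$.

**Lemma 3.** *For $t>0$ and $0<\rho\le1/2$,*
$$
P(G^*>t)\le2\{24(L+1)\}^p\rho^{-p/2}\exp[-t^2/\{2(1+\rho)\}].\tag{4}
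$$
*There is a constant $C_{p,L}$, independent of the basis, such that for $t\ge1$,*
$$
P(G^*>t)\le\{(2L)^p+C_{p,L}/t\}\,P(\chi^2_{p+1}>t^2).\tag{5}
$$

*Proof.* We first perturb $u$ to an embedding. Adjoin $2p$ orthonormal vectors $\xi_{L+1,j},\mu_{L+1,j}$ orthogonal to $\mathbb R^N$, and replace $y$ by $y+\eta\sum_j\xi_{L+1,j}$ with $\eta>0$. This is a basis of the form (2) with $L+1$ in place of $L$. Its residual is
$$
x_\eta(\theta)=x(\theta)+\frac\eta2\sum_j\{(1-\cos2\theta_j)\xi_{L+1,j}-\sin2\theta_j\,\mu_{L+1,j}\}.
$$
This map embeds $\mathbb T$ in the affine hyperplane $\langle y^*,\cdot\rangle=1$. Hence $u_\eta=x_\eta/\|x_\eta\|$ is also an embedding. Denote its image by $\mathcal M$, and extend $Z$ to the larger space. As $\eta\to0$, $u_\eta\to u$ together with first derivatives.

A point $e\in\mathcal M$ is critical for $\langle\cdot,z\rangle$ with value $s$ exactly when $z=se+\nu$, where $\nu$ is orthogonal to $e$ and to the tangent space at $e$. The map $(e,s,\nu)\mapsto se+\nu$ has Jacobian $|q_{e,\nu}(s)|$. Here $q_{e,\nu}$ is the characteristic polynomial of the shape operator in direction $\nu$, so it is monic of degree $p$.

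Let $m$ be $(2\pi)^{-p/2}$ times the measure given by volume in $e$ and the standard normal law in $\nu$. Its total mass is $m_\eta=(2\pi)^{-p/2}\operatorname{vol}(\mathcal M)$. By the area formula, the expected number of critical points of $\langle\cdot,Z\rangle$ with value in a Borel set $I$ is
$$
\int_I\phi(s)g(s)\,ds,\qquad g(s)=\int|q_{e,\nu}(s)|\,dm.
$$
In particular, zero is almost surely not a critical value. By Sard's theorem, all critical points are almost surely nondegenerate. Lemma 2(b) gives
$$
\int\|q_{e,\nu}\|_1\,dm=\int\phi g\le(8L+8)^p.
$$
Hypercontractivity now gives $\int\|q_{e,\nu}\|_2\,dm\le D:=\{24(L+1)\}^p$. Expand $q_{e,\nu}$ in Hermite polynomials and apply the Cauchy–Schwarz inequality, first to all terms and then to all but the leading term. This yields
$$
g(s)\le D\Big\{\sum_{i\le p}h_i(s)^2\Big\}^{1/2},\qquad g(s)\le m_\eta\sqrt{p!}\,|h_p(s)|+D\Big\{\sum_{i<p}h_i(s)^2\Big\}^{1/2}.\tag{6}
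$$

A maximum over $\mathcal M$ is a critical value. By symmetry of $Z$,
$$
P\Big(\max_\theta|\langle u_\eta(\theta),Z\rangle|>t\Big)\le2\int_t^\infty\phi g.
$$
By Fatou's lemma, $P(G^*>t)$ is at most the lower limit of the left side as $\eta\to0$.

The first bound in (6) and Mehler's formula give
$$
2\int_t^\infty\phi g\le D\rho^{-p/2}(1-\rho^2)^{-1/4}(1+\rho)^{1/2}\exp[-t^2/\{2(1+\rho)\}].
$$
Since $\{(1+\rho)/(1-\rho)\}^{1/4}<2$, this proves (4).

For (5), Lemma 2(a) gives $\lim_{\eta\to0}2m_\eta\le(2L)^p(2\pi)^{-p/2}|S^p|$. For $s\ge1$ and small $\eta$, the second bound in (6) is $m_\eta s^p+O(s^{p-1})$, with a constant depending only on $p$ and $L$. The result follows from
$$
P(\chi^2_{p+1}>t^2)=(2\pi)^{-p/2}|S^p|\int_t^\infty s^p\phi(s)\,ds.\qquad∎
$$

**Lemma 4.** *Let $L=1$, and let $a_1,\ldots,a_{p+1},b_1,\ldots,b_p$ be orthonormal. For $\delta>0$, let $G^*_\delta$ correspond to the basis*
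$$
y=a_1,\qquad\xi_{1j}=a_j+\delta b_j,\qquad\mu_{1j}=a_{j+1}.
$$
*Then $\liminf_{\delta\to0}P(G_\delta^*>t)\ge P(\Lambda_{p,2}>t^2)$.*

*Proof.* Write $x=\sum_{j\le p+1}s_ja_j+\sum_{j\le p}w_jb_j$, and consider the equations
$$
s_jw_j+\delta\sum_{l=j}^p(w_l^2+s_{l+1}^2)=0,\qquad j=1,\ldots,p.\tag{7}
$$
We claim that every solution with $s_{p+1}\ne0$ is a nonzero multiple of some $x(\theta)$.

For such a solution, each sum in (7) is positive, so every $s_j$ is nonzero. Set
$$
c_j=-(s_j+\delta w_j)/s_{j+1},\qquad e_j=a_j+\delta b_j+c_ja_{j+1}.
$$
The $e_j$ span $E_\theta$ for $\theta_j=\arctan c_j$, and $x\perp e_j$ by the choice of $c_j$. Put $w_{p+1}=0$. Subtracting successive equations in (7), and using the last equation itself when $j=p$, gives
$$
w_j(s_j+\delta w_j)+\delta s_{j+1}^2-s_{j+1}w_{j+1}=0.
$$
Dividing by $s_{j+1}$ gives $\delta s_{j+1}=w_{j+1}+c_jw_j$. Therefore $x-\delta^{-1}\sum_jw_je_j$ has zero coordinates along every $b_j$ and along $a_2,\ldots,a_{p+1}$. It is a multiple of $y$. Thus $x\in\mathbb Ry+E_\theta$ and $x\perp E_\theta$, which proves the claim.

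Now fix $z$ with all coordinates nonzero. Form $x^0$ from $z$ by setting to zero, for each $j\le p$, the smaller in absolute value of the $a_j$ and $b_j$ coordinates. Then $x^0$ solves (7) at $\delta=0$. The Jacobian of (7) with respect to the $p$ zeroed coordinates is diagonal there, and its entries are the retained coordinates.

By the implicit function theorem, (7) has solutions $x^\delta\to x^0$ with the same nonzero $s_{p+1}$. By the claim,
$$
\liminf_{\delta\to0}G^*_\delta(z)\ge\langle x^0,z\rangle/\|x^0\|=\|x^0\|.
$$
For $z=Z$, the variable $\|x^0\|^2$ has the law of $\Lambda_{p,2}$. Fatou's lemma completes the proof. ∎

**Lemma 5.** *If $p=L=1$, then $P(G^*>t)\le P(\Lambda_{1,2}>t^2)$ for all $t>0$.*

*Proof.* Write $y=\sigma e_0+f$, where $f$ lies in the plane of $\xi_{11}$ and $\mu_{11}$, $e_0$ is a unit normal to that plane, and $\sigma>0$. If $f=0$, then $G^{*2}$ is $\chi_1^2$ and the claim holds. Assume $f\ne0$.

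We have $x(\theta)=\sigma e_0+d$, where $d$ is the residual of $f$ on a line. Thus $\|d\|^2=\langle d,f\rangle$; this is the ellipsoid of restricted least squares fits in Leamer (1978). Hence $u(\theta)$ lies in the zero set of the quadratic form
$$
x_0e_0+d\mapsto\|d\|^2-x_0\langle d,f\rangle/\sigma.
$$
Its eigenvalues are $1+a$, $1$ and $-a$ for some $a>0$. After rotation and division by $a$, its matrix is
$$
Q=Q_\varepsilon=\operatorname{diag}(1+\varepsilon,\ \varepsilon,\ -1),\qquad\varepsilon=1/a.
$$

Let $\Gamma_\varepsilon=\{x\in S^2:x^\top Q_\varepsilon x=0\}$, and let $d_\varepsilon(z)$ be the spherical distance from $z$ to $\Gamma_\varepsilon$. Then $G^*\le\|Z\|\cos d_\varepsilon(Z/\|Z\|)$. The set $\Gamma_0$ consists of two perpendicular great circles, so $\|Z\|^2\cos^2d_0(Z/\|Z\|)$ has the law of $\Lambda_{1,2}$. The radius and direction of $Z$ are independent. It therefore suffices to prove, for each nonincreasing $C^1$ function $\psi$, that
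$$
F(\varepsilon):=\int_{S^2}\psi\{d_\varepsilon(z)\}\,dz\le F(0).
$$
Every limit point of $\Gamma_\varepsilon$ as $\varepsilon\to0$ lies in $\Gamma_0$, so $\limsup_{\varepsilon\to0}F(\varepsilon)\le F(0)$. We finish by showing that $F'(\varepsilon)\le0$ for $\varepsilon>0$.

*Normal coordinates.* At $x\in\Gamma_\varepsilon$, let $e$ be a unit tangent and let $\nu=Qx/\|Qx\|$ be the unit normal within the sphere. Put
$$
z(x,r)=x\cos r+\nu\sin r,\qquad|r|<\pi/2.
$$
The area element is $|\cos r+\kappa\sin r|\,dr\,d\ell$, where $\ell$ is arc length and $\kappa=e^\top Qe/\|Qx\|$. In the basis $(x,\nu,e)$, we find $\det Q=-\|Qx\|^2e^\top Qe$. Since $\det Q<0$, we have $\kappa>0$.

*Nearest points.* Every $z\in S^2$ has the form $z(x,r)$ with $x$ a nearest point of $\Gamma_\varepsilon$. The vector $z(x,r)$ is a positive multiple of $z'=(I+sQ)x$, where $s=\tan r/\|Qx\|$. Let $r_+(x)=\arctan\|Qx\|$.

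If $0<r<r_+(x)$, then $I+sQ$ is positive definite. For every $x'$ with $x'^\top Qx'=0$,
$$
\|z'-x'\|^2=\|z'-x\|^2+(x'-x)^\top(I+sQ)(x'-x).
$$
So $x$ is the unique nearest point of $\Gamma_\varepsilon$ to $z(x,r)$.

If $r\le-r_+(x)$ and $x_1\ne0$, then $s\le-1$, and $z'_1$ and $x_1$ have opposite signs. Reflecting $x$ in its first coordinate gives a closer point of $\Gamma_\varepsilon$. Thus, apart from a null set, points reached from their nearest point with $r<0$ have $|r|<r_+(x)$.

*Differentiation.* As $\varepsilon$ increases, $\Gamma_\varepsilon$ moves with normal velocity $-b(x)\nu$, where $b(x)=(x_1^2+x_2^2)/(2\|Qx\|)\ge0$. The function $d_\varepsilon(z)$ is locally Lipschitz in $\varepsilon>0$, uniformly in $z$. Almost every $z=z(x,r)$ has a unique nearest point $x$ and has $r\ne0$. At such points, the envelope theorem gives $\partial_\varepsilon d_\varepsilon(z)=b(x)\operatorname{sign}(r)$.

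Since $\psi'\le0$, dominated convergence and the two nearest-point statements give
$$
F'(\varepsilon)\le\int_{\Gamma_\varepsilon}b(x)\int_0^{r_+(x)}\psi'(r)\big\{\cos r+\kappa\sin r-|\cos r-\kappa\sin r|\big\}\,dr\,d\ell\le0.\qquad∎
$$

### A.2 Proof of Proposition 1

Let
$$
\hat\tau_0=\sum_kp_{n[k]}(\bar Y_{[k]1}-\bar Y_{[k]0}),\qquad\Delta_n=\sum_kp_{n[k]}(\bar U_{[k]1}-\bar U_{[k]0}).
$$
We first recall the standard joint limit (Bugni et al., 2018; Ma et al., 2022). Given all strata and assignments, the $W_i$ are independent and follow their stratum-conditional laws. Also, $n_{[k]a}/n\to p_{[k]}\pi_a$ in probability. The $2K$ cell means of $(Y_i,U_i)$, centered and multiplied by $\sqrt n$, therefore converge conditionally to independent normal vectors. The limit does not depend on the conditioning variables, so it is independent of the multinomial limit of $\sqrt n(p_{n[k]}-p_{[k]})$.

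With $\tau_{[k]}=E\{Y_i(1)-Y_i(0)\mid B_i=k\}$, we have
$$
\hat\tau_0-\tau=\sum_kp_{n[k]}(\bar Y_{[k]1}-\bar Y_{[k]0}-\tau_{[k]})+\sum_k(p_{n[k]}-p_{[k]})\tau_{[k]}.
$$
It follows that $\sqrt n(\hat\tau_0-\tau,\Delta_n)$ converges to a centered normal vector with covariance $\Omega$. Moreover, $\bar U_{[k]1}-\bar U_{[k]0}=O_p(n^{-1/2})$ for each $k$.

Next we obtain an expansion that is uniform in $c$. Rescaling a regressor changes neither $\hat\tau$ nor $\hat\sigma$. We may thus use the regressors $\cos\theta_jX^\circ_{ij}+\sin\theta_jM_{ij}$ and extend both statistics to $\mathbb T$. Let $S_n$ collect the cell proportions and the first and second sample moments of $(Y_i,U_i)$ in each cell. It converges in probability to its population value $S$.

The fitted slopes and $\hat\sigma^2$ are functions of $(\theta,S_n)$, apart from a degrees-of-freedom factor tending to one. At $S$, Assumption 4 makes every matrix being inverted nonsingular for every $\theta$. By compactness, these functions are uniformly continuous for $\theta\in[0,\pi]^p$ and moments in a closed neighborhood of $S$. They therefore converge uniformly in $\theta$, in probability.

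At $S$, the normal equations give the slope $\pi_0\beta(1)+\pi_1\beta(0)$ for all three regressions, where $\beta(a)$ is the population slope in arm $a$. For Fisher's regression this uses $\pi_1=1/2$. Expressed as a coefficient vector $\gamma(\theta)$ on $U_i$, this slope minimizes $v$ over the coefficients allowed by $\theta$.

The plug-in variance at $S$ is $v\{\gamma(\theta)\}$. So is the OLS variance for stratum-common Fisher's regression, because the residual mean square is $v\{\gamma(\theta)\}/4$ and the residual variance of $A_i$ is $1/4$. For that regression, Assumption 3 gives $\pi_{n[k]}(1-\pi_{n[k]})=1/4+O_p(n^{-1})$. Thus $\omega_{[k]}=p_{n[k]}+O_p(n^{-1})$ in all cases. Substitution in (1) yields
$$
\sup_{\theta\in\mathbb T}\bigg|T_n(\theta)-\frac{\sqrt n\{\hat\tau_0-\tau-\gamma(\theta)^\top\Delta_n\}}{v\{\gamma(\theta)\}^{1/2}}\bigg|=o_p(1).\tag{8}
$$

In the Euclidean representation of $\Omega$, the coefficient vector $(1,-\gamma(\theta))$ corresponds to $x(\theta)$, and $v\{\gamma(\theta)\}=\|x(\theta)\|^2$. Finite values of $c$ are dense in $\mathbb T$. The continuous mapping theorem therefore gives $\sup_c|T_n(c)|\xrightarrow{d}G^*$.

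No rule exceeds this supremum. Conversely, fix an enumeration of $\mathbb Q^p$ and take the first $c$ for which $|T_n(c)|$ is within $1/n$ of the supremum. Such a $c$ exists with probability tending to one. This rule and Lemma 1(a) prove the stated identity.

Finally, let $f$ be the projection of $y$ onto the span of all $\xi_{kj}$ and $\mu_{kj}$. Then $\|f\|^2=\sigma^2_{\rm ccov}-\sigma^2_{\rm mim}$. If $f=0$, then $x(\theta)=y$ for all $\theta$, and $G^{*2}$ is $\chi^2_1$.

Suppose instead that all $x(\theta)$ are parallel. They are then equal to a common vector $x$, because each has coefficient one on $y$. We get $y-x\in\bigcap_\theta E_\theta=\{0\}$, so $y$ is orthogonal to every $E_\theta$ and $f=0$. Hence, when $f\ne0$, two of the vectors $u(\theta)$ are not parallel, and $P(G^*>t)>P(\chi_1^2>t^2)$. ∎

### A.3 Proof of Theorem 1

We drop the unit index. When $Y(1)=Y(0)=Y$, the matrix $\Omega$ is $(\pi_1\pi_0)^{-1}$ times the covariance matrix of $(\tilde Y,\tilde U)$. In this construction and the next, $V$ consists of random signs independent of everything else, so projecting it out has no effect.

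(i) The upper bound follows from Proposition 1 and $G^*\le\|Z\|$.

For the lower bound, let $J$ be uniform on $\{1,\ldots,m\}$ with $m\ge p+2$, and let $I_j=1\{J=j\}$. Let $\zeta_1,\ldots,\zeta_p$ be random signs. Take $J$, the signs and $B$ to be mutually independent, and set
$$
Y(1)=Y(0)=I_1,\qquad X_j=I_j(1+\delta\zeta_j),\qquad M_j=I_{j+1}.
$$
Since $I_jI_{j+1}=0$, we have $X^\circ_j=I_j+\delta I_j\zeta_j$.

The variables $I_1,\ldots,I_{p+1},I_1\zeta_1,\ldots,I_p\zeta_p$ have a positive definite covariance matrix. For $\delta>0$, the vector $(Y,X^\circ,M)$ is an invertible linear transformation of them, so Assumption 4 holds. As $m\to\infty$, their covariance matrix multiplied by $m$ tends to the identity. The rescaled Gram matrix of (2) thus tends to that of Lemma 4.

Proposition 1 and Lemma 1(a) give $\mathcal S(t)\ge P(G^*_\delta>t)$ for each $\delta>0$. Let $\delta\to0$ and apply Lemma 4.

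(ii) Combine part (i), Proposition 1 and Lemma 5.

(iii) Part (i) and Lemma 1(b) give the lower bound. Inequality (5) with $L=1$ gives the matching upper bound, uniformly over distributions.

(iv) The maximum of two independent $\chi^2_1$ variables has mean $1+2/\pi$. Hence $\Lambda_{p,2}/p\to1+2/\pi$ and $\chi^2_{2p+1}/p\to2$ in probability. Apply part (i). ∎

### A.4 Proof of Theorem 2

(i) The upper bound is (4) with $L=K$.

For the lower bound, let the $M_j$ be Bernoulli$(1/2)$ and let $\zeta_0,\ldots,\zeta_p$ be random signs, all mutually independent and independent of $B$. Set
$$
X_j=B+\delta^2\zeta_j/\sqrt2,\qquad Y(1)=Y(0)=\sum_{j=1}^pM_j+\delta\zeta_0.
$$
Define
$$
a_{kj}=1\{B=k\}(M_j-1/2),\qquad b_{kj}=1\{B=k\}\zeta_j(1-M_j)/\sqrt2.
$$
These variables and $\zeta_0$ are mutually orthogonal in $L^2$, and $\|a_{kj}\|=\|b_{kj}\|$. After centering within strata, the outcome is $\delta\zeta_0+\sum_{k,j}a_{kj}$. The imputed regressor for stratum $k$ is $\delta^2b_{kj}+(c_j-k)a_{kj}$. Assumption 4 holds for $\delta>0$.

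If no $c_j$ is an integer, put $\rho_{kj}=\delta^2/(c_j-k)$. The residual is then
$$
x=\delta\zeta_0+\sum_{k,j}\frac{\rho_{kj}^2a_{kj}-\rho_{kj}b_{kj}}{1+\rho_{kj}^2}.
$$
Fix strata $k_1,\ldots,k_p$ and nonzero numbers $s_1,\ldots,s_p$, and take $c_j=k_j+\delta/s_j$. Then $\rho_{k_jj}=\delta s_j$, and every other $\rho_{kj}$ is $O(\delta^2)$. As $\delta\to0$,
$$
x/\delta\to\zeta_0-\sum_js_jb_{k_jj}.
$$
Multiples of these limits are dense in the span of $\zeta_0,b_{k_11},\ldots,b_{k_pp}$. For every $Z$, the lower limit of $G^{*2}$ is therefore at least the largest squared length of the projection of $Z$ onto one of these $K^p$ subspaces. That maximum has the law of $\Lambda_{p,K}$. Fatou's lemma and Proposition 1 give the bound.

(ii) Combine part (i), Lemma 1(b) and (5) with $L=K$.

(iii) The upper bound in part (i) gives
$$
t_\alpha^2\le2(1+\rho)\big[p\log\{24(K+1)/\sqrt\rho\}+\log(2/\alpha)\big].
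$$
With $\rho=1/\log K$, the right side is $\{1+o(1)\}2p\log K$, uniformly in $p$.

For the reverse inequality, fix $\varepsilon\in(0,1)$ and let
$$
q_K=P\Big\{\max_{k\le K}Z_{1k}^2\le2(1-\varepsilon)\log K\Big\}.
$$
The normal tail estimate gives $q_K\to0$. By Markov's inequality, more than $\varepsilon p$ of the $p$ maxima in $\Lambda_{p,K}$ fall at or below this level with probability at most $q_K/\varepsilon$. Thus
$$
P\{\Lambda_{p,K}>2(1-\varepsilon)^2p\log K\}\ge1-q_K/\varepsilon.
$$
For large $K$, this exceeds $\alpha$ for all $p$. Part (i) then gives $t_\alpha^2\ge2(1-\varepsilon)^2p\log K$, and $\varepsilon$ is arbitrary. ∎

### A.5 Proof of Proposition 2

For $c\in\{-1,1\}^p$, the imputed covariates are independent. Each has variance $(1-q)(1+q)$ and covariance $R(1-q)/\sqrt p$ with $Y$. Every population slope therefore equals $\beta=R/\{(1+q)\sqrt p\}$. The centered residual is
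$$
\Big(Y-\beta\sum_jX_j^\circ\Big)-\beta\sum_jc_j(M_j-q),
$$
and its variance is $1-R^2(1-q)/(1+q)$.

The first term does not depend on $c$ and is uncorrelated with every $M_j$. Each of the remaining $p$ terms contributes a fraction $\kappa/p$ of the variance. By (8), jointly over the $2^p$ values of $c$,
$$
T_n(c)\xrightarrow{d}\sqrt{1-\kappa}\,Z_0-\sqrt{\kappa/p}\sum_jc_jZ_{j1}.
$$
This convergence is also joint with that of the standardized differences in missing rates, whose limits are the $Z_{j1}$. The rule corresponds to $c_j=-\operatorname{sign}(Z_{j1})$, a map that is continuous almost surely under the limit law. The continuous mapping theorem gives the result. ∎
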